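# The Price of Symmetry in Dynamic Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic gossip, $n$ agents exchange secrets and telephone numbers until everyone knows every secret. A central scheduler needs at most $2n-3$ calls on any weakly connected network. We ask how many calls are needed in the worst case by protocols that are *epistemic* (agents act on what they have observed) and *symmetric* (no agent is given a role by name). We assume a global clock that counts calls, and common knowledge of the initial network.

Our bounds depend on the size $\omega$ of the smallest orbit of the network's automorphism group. We give a protocol that always succeeds on every weakly connected network, within $2n+\tilde O(\sqrt{n\omega})$ calls. This is $O(n\log n\log\log n)$ in general, and $(2+o(1))n$ when $\omega\le n/\log^2 n$. Some condition on $\omega$ is necessary: on a family of networks of bounded degree, every symmetric epistemic protocol that always succeeds has an execution with at least $(2+\frac1{48}-o(1))n$ calls.

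A second protocol succeeds on every weakly connected network without ever making a redundant call. Without the clock and the knowledge of the network, no symmetric protocol can do this, already for eight agents.

## 1 Introduction

In the *gossip problem*, each of $n$ agents holds a secret. Agents talk in pairs, one call at a time, and tell each other all the secrets they have heard. They want everybody to become an *expert*, that is, to know all secrets. For $n\ge4$ this takes at least $2n-4$ calls [5, 11], and on a connected network $2n-3$ calls are enough. See [10] for a survey.

These short call sequences are planned by someone who sees the whole system. In *distributed* gossip every agent decides for itself when it is willing to call whom, and any willing agent may be the one who calls next. In *dynamic* gossip [6, 7] the agents also pass on telephone numbers, so that the network grows. The protocol "Call Once" always succeeds on weakly connected networks [6], but it may use quadratically many calls, including redundant ones that teach nobody anything. The protocol "Learn New Secrets" ($\mathit{LNS}$) makes no redundant calls, but it is also quadratic in the worst case and it can get stuck.

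Van Ditmarsch, Gattinger, Kuijer and Pardo [8] asked how far coordination among the agents can help. They granted the agents a global clock and common knowledge of the initial network and of the protocol. In return they required protocols to be epistemic and symmetric. They proved that even then no restriction of $\mathit{LNS}$ always succeeds on a certain network of six agents, although some of its executions do.

Their result is about the restrictions of one protocol. We study what *arbitrary* protocols can achieve in the same model. A scheduler provides short call sequences, and it avoids redundant calls. Can the agents obtain either of these by themselves?

A small example shows the role of symmetry. Suppose that $a$ and $c$ have the number of $b$, and that there are no other edges. Here $\mathit{LNS}$ always fails. But the network singles out $b$, so a symmetric protocol can give $b$ a special task: wait for both calls, then call the first caller back. This takes $3=2n-3$ calls. In general, the network only singles out *orbits*, which are sets of agents that its automorphisms can interchange. Let $\omega$ be the size of a smallest orbit.

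Our main contributions are as follows. The first three concern the model of [8].

1. There is a symmetric epistemic protocol that always succeeds on every weakly connected network, with at most
$$2n+O\Big(\sqrt{n\omega\log 2\omega}+\omega\log 2\omega\,\log\log 4\omega\Big)$$
calls (Theorem 6). It therefore matches a scheduler asymptotically unless all orbits have nearly linear size.
2. This exception cannot be removed. On certain networks built from a torus, every symmetric epistemic protocol that always succeeds needs at least $2n+\omega/16-3\sqrt{n\ln n}$ calls in the worst case, and $\omega$ can be as large as $n/3$ (Theorem 17).
3. A different symmetric epistemic protocol always succeeds on every weakly connected network and makes no redundant calls (Theorem 22).
4. If there is no clock and the agents initially know only their own neighbors and the set of agents, then no symmetric protocol has the property in item 3, already for eight agents (Theorem 24).

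The paper is organized as follows. Section 2 recalls the model. Section 3 constructs the short protocol, and Section 4 proves the lower bound. Section 5 deals with redundant calls. Section 6 compares the results with earlier work and lists what remains open.

## 2 Epistemic Protocols for Dynamic Gossip

### 2.1 Gossip Graphs and Calls

Throughout, $A$ is a set of $n\ge2$ agents, and $\log$ has base 2.

**Definition 1 (Gossip Graph; Call).** An *initial gossip graph* $G$ is a directed graph on $A$ without loops. We write $N_a$ for the set consisting of $a$ and its out-neighbors. At any moment, agent $a$ knows the secrets of a set $S_a\subseteq A$, initially $\{a\}$, and *has the numbers* of the agents in $\bigcup_{b\in S_a}N_b$.

A *call* $ab$ with $a\neq b$ is *possible* if $a$ has the number of $b$. It replaces both $S_a$ and $S_b$ by $S_a\cup S_b$. It is *redundant* if $S_a=S_b$ beforehand.

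We say that $a$ *knows* $b$ if $b\in S_a$. If $a$ has the number of $b$ but does not know $b$, then this is a *pure number*. Agent $a$ is an *expert* if $S_a=A$.

### 2.2 Symmetric and Epistemic Protocols

**Definition 2 (View).** The *view* of $a$ after a call sequence $\sigma$ has one entry for each call of $\sigma$. If $a$ takes part in the call, the entry records the caller, the callee, and the secrets that $a$'s partner knew just before. Otherwise the entry is blank.

So every agent can count the calls made so far. Two permitted sequences give $a$ the same view exactly when they are related by the epistemic relation $\sim_a^P$ of [8]. We use the *semantic* protocols of that paper.

**Definition 3 (Protocol).** A *protocol* $P$ assigns to each initial gossip graph $G$ a nonempty set $P(G)$ of possible call sequences, closed under prefixes. A call $ab$ is *permitted* after $\sigma$ if $\sigma;ab\in P(G)$.

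- $P$ is *epistemic* if, whenever $\sigma,\tau\in P(G)$ give $a$ the same view, the same calls by $a$ are permitted after both.
- $P$ is *symmetric* if $P(J(G))=J(P(G))$ for every $G$ and every permutation $J$ of $A$.

To define a symmetric epistemic protocol, it suffices to treat one graph $G$ in each isomorphism class. For this graph we give a rule that maps views to permitted calls and is invariant under $\mathrm{Aut}(G)$. Isomorphisms carry the rule to the rest of the class. When one of our rules leaves a choice, all options are permitted.

### 2.3 Success and Cost

**Definition 4 (Success; Cost).** A call sequence is *successful* if it makes everyone an expert. A sequence in $P(G)$ is an *execution* if no call is permitted after it. The protocol $P$ is *strongly successful* on $G$ if $P(G)$ is finite and all executions are successful.

The *cost* of a weakly connected graph $G$, written $\mathrm{cost}(G)$, is the least possible length of a longest execution, over all symmetric epistemic protocols that are strongly successful on $G$. We write $\omega=\omega(G)$ for the size of a smallest orbit of $\mathrm{Aut}(G)$ on $A$.

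We include finiteness because we measure worst-case length. By the classical bound [5, 11], every successful sequence has at least $2n-4$ calls when $n\geq4$.

**Example 5.** The "candy" graph of [8] has agents $0,\dots,5$. Agents $0$ and $5$ have the numbers of $2$ and $3$, agent $1$ has the number of $2$, and agent $4$ has the number of $3$. The orbits are $\{0,5\}$, $\{1,4\}$ and $\{2,3\}$, so $\omega=2$.

## 3 Short Protocols

### 3.1 How can the agents replace the scheduler?

**Theorem 6.** *There is a symmetric epistemic protocol that is strongly successful on every weakly connected initial gossip graph $G$, with the following bounds. Put $\mu=\omega\log2\omega$.*

1. *Every execution has at most $2n+O(\sqrt{n\mu}+\mu\log\log4\omega)$ calls.*
2. *If no directed path of $G$ has more than $d$ edges, then every execution has at most $2n+O(\mu(d+\log\log4\omega))$ calls.*

The plan is to produce one expert in little more than $n$ calls, who then calls everybody. Only the members of a smallest orbit compete for this role. Almost every other secret is brought to a competitor at the cost of one call.

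The protocol has three phases. The first two have lengths that are known in advance, so the clock tells all agents when each phase begins.

### 3.2 Gathering Secrets into Parcels

Fix a weakly connected graph $G$ and a nonempty union of orbits $R$. Its members are the *roots*, and we put $\rho=|R|$. For Theorem 6 we will take a smallest orbit.

**Definition 7 (Layers; Donors and Keepers).** The *layer* of an agent is its distance from $R$ when the directions of edges are ignored. An agent in layer $j\ge1$ is a *donor* if it has an out-neighbor in layer $j-1$, and a *keeper* otherwise. Roots and keepers are called *heads*.

These notions are invariant under $\mathrm{Aut}(G)$. Note that every keeper has an in-neighbor in the layer just below its own.

**Phase 1.** There is one stage for each layer $j\ge1$, starting with the highest. The stage has as many calls as the layer has donors. During it, each donor of layer $j$ who has not yet made a call may call an out-neighbor in layer $j-1$. The callee becomes the donor's *parent*.

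Following parents from a donor leads to a head. The *parcel* of a head consists of the head and all donors that lead to it.

**Lemma 8.** *After Phase 1 the parcels partition $A$. Each head knows exactly its parcel, and each donor knows only members of its parcel. The donors of a parcel lie in higher layers than its head.*

*Proof.* Each donor calls exactly once, to the layer below. All calls stay within a parcel, and a donor calls its parent only after all its children have called. ∎

This already settles the case of a single root.

**Proposition 9.** *If $G$ is weakly connected and $\omega=1$, then $\mathrm{cost}(G)\le2n-3$.*

*Proof.* Let $R=\{r\}$. After Phase 1, let $r$ call keepers whose pure numbers it has, for as long as possible. The set $S_r$ remains a union of parcels.

Suppose $S_r\ne A$, and take a keeper $y\notin S_r$ in the lowest possible layer. It has an in-neighbor $u$ in a lower layer. The head of the parcel of $u$ lies in $S_r$ by the choice of $y$. Hence $u\in S_r$, and $r$ can call $y$.

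So $r$ becomes an expert after one call per donor and one per keeper, which makes $n-1$ calls. It then calls the $n-2$ agents other than its last partner. ∎

A scheduler, or a protocol that is not required to be symmetric, can do this with any agent as the root. Any cost above $2n-3$ is therefore due to symmetry.

With several roots, we will sometimes have to get from a donor to its head. The second phase makes these routes short. It depends on an integer $L\ge1$.

**Phase 2.** Fix a residue class modulo $L$ such that at most $n/L$ donors have their layer in this class. Each head calls each such donor in its parcel once, and becomes that donor's new parent.

This phase has a known length of at most $n/L$. Lemma 8 remains true, and every donor is now at most $L$ parent steps from its head. If all directed paths of $G$ have at most $d$ edges, we may instead skip Phase 2 and put $L=d$.

### 3.3 Competition among the Roots

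The roots now compete by capturing each other, as in the election algorithms of Afek and Gafni [2]. Meanwhile they explore the network.

Each root is *held* by exactly one root, initially itself. Each root is initially a *candidate* and may later be *eliminated*. Its *score* is one plus the number of captures it has made, and its *rank* is $\lfloor\log(\text{score})\rfloor$. A root that loses something it holds will be eliminated. So a candidate holds itself, and its score is the number of roots it holds. An eliminated root keeps its rank, and keeps the roots it holds until they are captured.

We use two conditions on a candidate $a$:

- $a$ is *settled* if it holds every root whose number it has;
- $S_a$ is *sealed* if it contains all in-neighbors in $G$ of all its keepers.

Put $\kappa=\lceil\log\log4\rho\rceil$, so that a rank fits into $\kappa$ bits, and put $B=2L+2\kappa+5$.

**Phase 3.** Time is divided into *rounds* of $B$ calls. At the start of a round, each candidate $a$ may begin the first action below that applies to it. Whoever makes the first call has *opened* the round. For the rest of the round only the calls of that action are permitted.

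- **Attack.** If $a$ is not settled, it calls a root $r$ whose number it has and which it does not hold. Let $b$ be the holder of $r$. If the rank of $a$ is at least that of $b$, then $a$ *captures* $r$ and becomes its holder, and $b$ is eliminated if it was not already. Otherwise $a$ is eliminated. The calls are specified below.
- **Collect.** If $a$ has the pure number of a keeper, it calls such a keeper. It repeats this for up to $B$ calls, as long as it is settled and has such a number.
- **Trace.** If $S_a$ is sealed and $a$ has a pure number, necessarily that of a donor $x$, then $a$ calls $x$. Next $x$ calls its parent, and so on up to the head of the parcel. The same pairs then talk in reverse order and direction, ending with $xa$. This takes at most $2L+2$ calls.
- **Finish.** If $a$ is an expert, it calls every other agent once and the protocol ends.

If one of the first three actions ends early, $a$ fills the round with further calls to $r$, to its last keeper, or to $x$, respectively. An agent that finishes is settled and so holds all roots. It is then the only candidate, and its $n-1$ calls need not be divided into rounds.

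It remains to implement an attack, since calls carry only secrets and numbers. Suppose first that $b\ne r$. The attack starts with $ar;rb;ra$. After these calls, each of the three knows everything that any of them knew before. Then:

1. $a$ sends its rank to $r$, using $\kappa$ bits;
2. $r$ sends this rank to $b$;
3. $b$ sends the outcome to $r$, as one bit that is $0$ for a capture;
4. $r$ sends the outcome to $a$.

Each bit takes one call at a fixed position in the round. To send $0$, the sender calls the receiver. To send $1$, the sender calls some third root that it knows. The receiver reads the bit from whether it is called at that time. In all, the attack takes $2\kappa+5$ calls. If $b=r$, we replace the call $rb$ and all calls of steps 2 and 3 by calls $ra$.

A third root is available whenever it is needed. If $b\ne r$, then $a,r,b$ are distinct and know each other. If $b=r$, then $a$ or $r$ sends a $1$ only if its own rank is positive, so that it has captured some other root. That root is neither $a$ nor $r$, because both have always held themselves.

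Every participant can recognize its role from its view.

- A root is under attack if it receives the first call of a round from someone other than its holder.
- A root plays the part of $b$ if it receives the second call from a root that it holds.
- A donor is on the way up in a trace if it receives the first call from a non-expert, or a call from a donor other than its parent.
- A head turns a trace around if a donor calls it in a round that it did not open.

Agents without a role make no call until the round is over. Each root can keep track of its holder, its holdings, its score and whether it is a candidate. The protocol is therefore epistemic, and its rules are invariant under $\mathrm{Aut}(G)$.

**Example 10.** In the candy graph, take $R=\{2,3\}$ and skip Phase 2. All other agents are donors. Phase 1 might be $02;43;52;12$, with parcels $\{0,1,2,5\}$ and $\{3,4\}$. Then $3$ is settled and has no pure number, so it waits. Agent $2$ has the number of $3$. It attacks, captures $3$, and finishes.

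### 3.4 Success

A keeper is *claimed* when it first takes part in a round. Its *owner* is the candidate that opened that round. We call a set of agents *whole* if it is a union of parcels, and each keeper in it is claimed and has its owner in the set. Unions of whole sets are whole.

**Lemma 11.** *The following hold between rounds, and after each call of a collecting round.*

1. *If $a$ is a root or has taken part in a round, then $S_a$ is whole.*
2. *If $a$ is a settled candidate, then $S_a$ is the union of the parcels of the roots it holds and of the keepers that these roots own.*

*Proof.* Part 1 holds at the start of Phase 3 by Lemma 8. An attack involves only roots, so it forms unions of whole sets. A collecting call by $a$ joins $S_a$ with a whole set, or with the parcel of a keeper that $a$ thereby claims.

At the end of a trace, all participants know the union of their previous sets. Each of those sets was whole or was contained in the traced parcel. The union contains that entire parcel, and if its head was an unclaimed keeper, that keeper is now owned by $a$. This proves part 1. It also shows that an owner knows the parcels of all its keepers.

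For part 2, the roots in $S_a$ are exactly those that $a$ holds. As $S_a$ is whole, it is contained in the stated union. Conversely, let $r\neq a$ be held by $a$. The root $r$ was eliminated no later than the first time it was captured, and it has claimed no keeper since. So when $a$ captured $r$, it learned the parcels of $r$ and of all keepers that $r$ owns. ∎

**Lemma 12.** *Until some candidate finishes, there is a candidate that can act at the start of every round.*

*Proof.* Suppose that nobody can act. Then every candidate is settled, none has the pure number of a keeper, and none is an expert.

For an eliminated root $b$, let $X_b$ be the set it knew at the start of the round in which it was eliminated. We claim that $X_b\subseteq S_c$ for some current candidate $c$. We use induction, treating higher ranks first, and among equal ranks later eliminations first.

- Suppose $b$ was eliminated in an attack whose other party $a$, as attacker or as holder, was a candidate. Then $a$ learned $X_b$, survived that round, and has rank at least that of $b$. Either $a$ is still a candidate, or $X_b\subseteq X_a$ and the induction hypothesis applies to $a$.
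- Otherwise $b$ attacked a root $r$ whose holder $b'$ was already eliminated and had higher rank. In this attack $r$ learned $X_b$. Since $r\in X_{b'}$, the induction hypothesis gives a current candidate $c$ that knows $r$. Being settled, $c$ holds $r$. So $c$ captured $r$ after the attack by $b$, and it then learned $X_b$.

This proves the claim. In particular, every root is known to some candidate.

By induction on layers, every agent is known to some candidate. A donor is known together with its head. For a keeper, some candidate knows an in-neighbor in the layer below. That candidate has the keeper's number, and this number is not pure.

The sets $S_a$ of distinct candidates are disjoint. Indeed, they are whole, so a common agent would give a common root, which both candidates would hold.

These sets are also sealed. Let $y\in S_a$ be a keeper and $u$ an in-neighbor of $y$. The candidate that knows $u$ has the number of $y$. It therefore knows $y$, and so it is $a$.

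Since no candidate can trace, no candidate has any pure number. So the sets $S_a$ partition $A$ and no edge of $G$ runs between them. As $G$ is weakly connected, some candidate is an expert, a contradiction. ∎

### 3.5 Counting the Calls

The first estimate is the counting argument of [2].

**Lemma 13.** *The sum of all scores never exceeds $2\rho\log2\rho$.*

*Proof.* Fix $k\ge1$. For each root that reaches score $2^k$, consider the $2^k$ roots it holds at that moment. From then on, these can only be captured by attackers of rank at least $k$. A candidate that reaches score $2^k$ later makes all its captures up to that moment with rank below $k$. So the sets are pairwise disjoint, and at most $\rho/2^k$ roots reach rank $k$. This bound also holds for $k=0$.

A root of rank $k$ has score below $2^{k+1}$. Summing over $0\le k\le\log\rho$ gives the result. ∎

Call a round *full* if each of its $B$ calls claims a keeper.

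**Lemma 14.** *A root whose score never exceeds $s$ opens at most $4s$ rounds that are not full.*

*Proof.* Such a root $a$ opens at most $s$ attacks, since it wins at most $s-1$ and loses at most one. Group its other rounds by its score at the time. It suffices to show that each group has at most three rounds that are not full.

From the first opening in a group to the last, $a$ holds the same roots. It is settled at the last opening and never forgets a number, so it is settled throughout. The other roots that it holds are eliminated. By Lemma 11, during this period $S_a$ grows only when $a$ claims a keeper.

We show that the group has at most one trace. Suppose that $a$ opens two, knowing $S$ and later $S'$. Then $S'\setminus S$ is a nonempty union of parcels of keepers. Let $y$ be one of these keepers in the lowest layer, and let $u$ be an in-neighbor of $y$ in the layer below. Since $S'$ is sealed, $u\in S'$. By Lemma 8, no member of $S'\setminus S$ lies in a lower layer than $y$, so $u\in S$. But then $a$ had the pure number of the keeper $y$ when it opened the first trace, which the rules exclude.

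Now take a collecting round that is neither full nor the last of its group. In it, every call to a pure number claims a keeper, and $a$ stays settled. So $a$ must have run out of pure numbers of keepers. Its next round is then a trace.

Thus the rounds of the group that are not full are at most the trace, the round before it, and the last round. ∎

*Proof of Theorem 6.* Phase 1 has one call per donor, and the full rounds have at most one call per keeper. Phase 2 has at most $n/L$ calls, and finishing takes $n-1$. By Lemmas 13 and 14, at most $8\rho\log2\rho$ rounds are not full. So every permitted sequence has length at most
$$2n+\frac nL+8\,(2L+2\kappa+5)\,\rho\log2\rho. \tag{1}$$
By Lemma 12, every execution ends with an expert calling everybody. The protocol is therefore strongly successful.

Let $R$ be a smallest orbit. Taking $L=\lceil\sqrt{n/\mu}\rceil$ gives the first bound. Taking $L=d$ and skipping Phase 2 removes the term $n/L$ and gives the second. On each graph we use whichever choice gives the smaller bound. ∎

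We can also take $R=A$. Then there are no donors or keepers, and the rules do not refer to $G$. Inequality (1) with $L=1$ gives the following.

**Corollary 15.** *With a global clock, a symmetric epistemic protocol can be strongly successful on all weakly connected graphs within $O(n\log n\log\log n)$ calls, even if each agent initially knows only the set $A$ and its own out-neighbors.*

## 4 An Impossibility Result on Short Protocols

### 4.1 Torus Graphs

We now show that $(2+o(1))n$ calls do not suffice in general. The protocols may use any possible calls, including redundant ones.

**Definition 16 (Torus Graph).** Let $k\ge8$ be a multiple of $4$, and let $\ell\ge0$. The graph $T_{k,\ell}$ has three kinds of agents.

- The *sites* are the points of the grid $\mathbb Z_k\times\mathbb Z_k$. They have no out-neighbors.
- For each pair of adjacent sites there is a *link*, which has the numbers of these two sites.
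- Each site has $\ell$ *leaves*, which have the number of that site.

Links and leaves are called *sources*.

This graph is weakly connected and has $n=(3+\ell)k^2$ agents. Translations, quarter turns about a site, and permutations of the leaves of a site all give automorphisms. The translations act freely on the agents and the sites form an orbit, so $\omega=k^2$. Automorphisms can map any edge leaving a link to any other such edge, and likewise for leaves.

**Theorem 17.** *Every symmetric epistemic protocol that is strongly successful on $T_{k,\ell}$ has an execution on it with at least*
$$2n+\frac{\omega}{16}-3\sqrt{n\ln n}$$
*calls. In particular, $\mathrm{cost}(T_{k,0})\ge(2+\frac1{48}-o(1))n$.*

We first identify a pattern of calls that wastes one call. We then force this pattern in $\omega/16$ separate parts of the torus.

### 4.2 Forks

**Definition 18 (Fork).** A *fork* in a call sequence is a set of occurrences of calls such that each participant of the earliest one also takes part in a later call of the set.

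For example, $xy;ux;vy$ is a fork. So is any set of calls that forms a cycle, including two calls between the same agents. Put $h=\sqrt{n\ln n}$, and call a secret *rare* while at most $h$ agents know it.

**Lemma 19.** *Let $\sigma$ be a successful call sequence. Suppose that a prefix $\tau$ of $\sigma$ contains $q$ pairwise disjoint forks, and that some secret is rare just before the last call of $\tau$. Then $|\sigma|\ge2n+q-2h-2$.*

*Proof.* Let $t$ be least such that no secret is rare after $t$ calls. Then $|\tau|\le t$. Some secret is rare after $t-1$ calls, and each call tells it to at most one new agent. Hence
$$|\sigma|\ge t-1+n-h. \tag{2}$$

After $t$ calls, choose $\lceil h\rceil$ agents independently and uniformly at random. A given secret is unknown to all of them with probability less than $e^{-h^2/n}=1/n$. So there is a set $D$ of at most $h+1$ agents who together know all secrets at that time.

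Mark the members of $D$, and read the first $t$ calls backwards. Whenever a call joins a marked agent and an unmarked one, *select* the call and mark the unmarked agent. Every secret reaches $D$ along a chain of successive calls, so every agent is eventually marked. Exactly $n-|D|$ calls are therefore selected.

The agent marked at a selected call takes part in no later selected call. So each fork contains a call that is not selected. It follows that $t\ge n-(h+1)+q$. Together with (2) this proves the lemma. ∎

### 4.3 Forcing Forks

We will build a bad execution step by step, sometimes changing earlier calls. The next lemma says when this is allowed.

**Lemma 20.** *Let $P$ be symmetric and epistemic, let $\sigma\in P(G)$, and let $\tau$ be a sequence of calls of the same length. Suppose that for each position $t$ there is $g\in\mathrm{Aut}(G)$ such that $\tau$ and $g(\sigma)$ have the same $t$-th call, and its caller has the same view just before it in both. Then $\tau\in P(G)$.*

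*Proof.* We use induction on $t$. By symmetry, $g(\sigma)\in P(G)$. Since $P$ is epistemic, the $t$-th call is also permitted after the first $t-1$ calls of $\tau$. ∎

*Proof of Theorem 17.* If $\omega<11\sqrt n$, the claimed bound is below $2n-4$ and there is nothing to prove. So assume $\omega\ge11\sqrt n$. Let $P$ be symmetric, epistemic and strongly successful on $G=T_{k,\ell}$.

A *block* is a $3\times3$ square of sites centered at a point $(4i,4j)$. Its eight outer sites form its *rim*. Its *territory* consists of the block and all sources with an edge into it. There are $q=\omega/16$ territories, and they are pairwise disjoint. Each has
$$9+24+9\ell\le11n/\omega\le h$$
agents. The *star* of a site consists of the site and all sources with an edge to it.

A set of agents is *isolated* in a call sequence if no call has exactly one participant in the set. No edge of $G$ enters a territory or a star from outside. So while such a set is isolated, nobody outside it can call into it.

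We give each source in a territory a *home* in the block.

- The home of a leaf is its site.
- The home of a link along the rim is the end that comes first in clockwise order.
- Every other link of the territory has exactly one end on the rim, and this end is its home.

Note that each site of the block has an incident link whose home is elsewhere.

We construct longer and longer sequences $\sigma\in P(G)$, starting with the empty one. Each territory is always in one of three states.

- *Quiet.* The territory is isolated. Every call in it is from a source to its home, and no source has called twice.
- *Armed.* Two disjoint stars in the territory are designated, each with a *target* site adjacent to its center. Each of the two is either isolated or has called its target, and at least one is isolated. Once both have called their targets, the calls made by agents of the territory will contain a fork.
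- *Done.* The calls made by agents of the territory contain a fork.

Initially all territories are quiet. As long as some territory is not done, a nonempty proper subset of $A$ is isolated. Then $\sigma$ is not successful, so some call $ac$ is permitted after it. We obtain the next sequence from $\sigma;ac$ as follows.

**Case 1: $a$ is in a quiet territory and has not been in any call.** Then $a$ is a source with a blank view. Replace $c$ by the home of $a$. Some automorphism maps $ac$ to the new call, so Lemma 20 applies. The territory stays quiet.

In the next two cases, $a$ is in a quiet territory and has been in a call. So $a$ belongs to a set $Z$ consisting of a site $z$ of the block and the sources that have called $z$.

**Case 2: $c\in Z$.** Keep $\sigma;ac$. The earlier calls connect $Z$, so the new call closes a cycle, which is a fork. The territory is done.

**Case 3: $c\notin Z$.** Agent $a$ knows only members of $Z$. Hence $c=z+v$ for a unit vector $v$ such that the link between $z$ and $z+v$ lies in $Z$. Choose a unit vector $u$ such that the link between $z$ and $z+u$ does not have home $z$. This link is not in $Z$, so $u\ne v$.

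Let $o$ be the center of the block and $g$ the translation taking $z$ to $o$. Choose a unit vector $v'\ne u$ perpendicular to $v$, and put
$$w=o+u,\qquad w'=o+v+v'.$$
Both sites lie in the block. They are at distance three, because $u$ is $-v$ or $-v'$. So their stars are disjoint. Neither star meets $g(Z)$, since the link between $o$ and $w$ is not in $g(Z)$ and $w'$ is not adjacent to $o$.

We now rewrite the calls of this territory, keeping their positions in the sequence. Apply $g$ to the calls within $Z$ and to the final call $ac$.

Next consider the other sources of the territory that have made a call. Replace them by distinct sources of the territory outside $g(Z)$, links by links and leaves by leaves, using no leaf of $o$. This is possible for links because $Z$ and $g(Z)$ contain equally many. It is possible for leaves because the leaves being replaced belong to the eight sites other than $z$. Each replacement calls $w$ or $w'$ if it has one of these numbers. Otherwise it calls a site of the block other than $o$ whose number it has.

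Lemma 20 applies to the result.

- Callers outside the territory have unchanged views, because the territory was isolated.
- Callers in $g(Z)$ have the same views as in $g(\sigma;ac)$, because nobody else calls $o$.
- Each replacement has a blank view, and its call is the image under an automorphism of the call it replaces.

The stars of $w$ and $w'$ are now isolated, and the last call is from $g(a)$ to $o+v$. Designate these two stars, with targets $o$ and $o+v$ respectively.

Suppose that both later call their targets. If $g(a)=o$, those two calls form a fork with the call from $o$ to $o+v$. Otherwise $g(a)$ is a source. Then its call to $o$, its call to $o+v$, and the later call to $o$ form a fork. So the territory is armed.

**Case 4: $a$ is in a designated star that is isolated, and $c$ is outside it.** Then $c$ is a site adjacent to the center of the star. Some rotation $g$ about this center takes $c$ to the target, and $g$ maps the star to itself. Apply $g$ to all calls within the star and to $ac$.

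Callers in the star have the same views as in $g(\sigma;ac)$, and all other callers have unchanged views. So Lemma 20 applies. The star has now called its target. If the other designated star of the territory has done so too, the territory is done.

**Case 5: any other call.** Keep $\sigma;ac$. The call neither enters nor leaves a quiet territory or an isolated designated star. So no state changes.

Earlier calls are rewritten only inside a quiet territory or an isolated designated star. Hence no step disturbs a fork, or the part of a fork that is already in place.

Each step lengthens the sequence and $P(G)$ is finite. So we reach a first sequence $\tau$ in which all territories are done. It contains $q$ forks, which are disjoint because their callers lie in different territories. Just before the last call of $\tau$, a territory or a star within one was isolated, so its secrets were rare.

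Extend $\tau$ to an execution of $P$. This execution is successful, and by Lemma 19 it has at least $2n+q-2h-2\ge2n+\omega/16-3h$ calls. ∎

Together, the two theorems locate up to logarithmic factors the orbit size at which symmetry can start to cost a linear number of calls.

**Corollary 21.**

1. *On weakly connected graphs with $\omega=o(n/(\log n\log\log n))$, the cost is $(2+o(1))n$.*
2. *For every $\varepsilon>0$ there are $c>0$ and arbitrarily large weakly connected graphs with $\omega\le\varepsilon n$ and cost at least $(2+c)n$.*
3. *If $G=T_{k,\ell}$ and $\omega\ge100\sqrt{n\ln n}$, then $\mathrm{cost}(G)-2n$ lies between $\omega/32$ and $O(\omega\log\omega\log\log\omega)$.*

*Proof.* Part 1 follows from Theorem 6(1) and the bound $2n-4$. For part 2, fix $\ell\ge1/\varepsilon$ in Theorem 17 and let $k$ grow. Part 3 combines Theorem 17 with Theorem 6(2) for $d=1$. ∎

## 5 Protocols without Redundant Calls

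### 5.1 With a Clock and a Known Graph

The protocol of Section 3 fills its rounds with redundant calls. Avoiding such calls is a main reason for strengthening $\mathit{LNS}$ in [8]. In the same model, this goal can be reached on every weakly connected graph by another method. An agent whose secret is still unknown to the others can call each of them once, and every one of these calls is informative.

**Theorem 22.** *There is a symmetric epistemic protocol that is strongly successful on every weakly connected initial gossip graph and never permits a redundant call. On a graph with $e$ edges it makes at most $e+2n-4$ calls.*

*Proof.* For a strongly connected component $K$, let $K^+=\bigcup_{a\in K}N_a$. The *height* of $K$ is the length of a longest path starting from $K$ in the acyclic graph of components. Ignore the components with $|K^+|=1$. Group the others by height and by $|K^+|$, and order the groups by increasing height.

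Each group gets as many rounds as it has components, each of $|K^+|-1$ calls. A round may be opened by any agent who lies in a component $K$ of the current group and has not been in any call. The opener calls every other member of $K^+$ once, and nobody else calls during the round.

The opener can always continue. While some other member of $K$ is uncalled, strong connectivity gives the opener the number of such a member. After that it has all numbers in $K^+$.

A round for $K$ involves all of $K$, and otherwise only components of smaller height. So each component gets exactly one round. No call is redundant, because the callee does not yet know the opener's secret. The rounds use at most $e$ calls, since at least $|K^+|-1$ edges start in $K$. For every edge of $G$, both ends lie in some $K^+$. Hence the calls of these rounds connect all agents.

The opener $z$ of the last round knows from the clock that it is last. It goes on to call agents it has not yet called, for as long as it has the number of one. These are at most $n-2$ calls, and each callee learns the secret of $z$.

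Let $X$ consist of $z$ and everyone it has called. If $X\ne A$, then some call in an earlier round joined an agent $x\in X\setminus\{z\}$ to an agent $y\notin X$. So $z$ obtained the number of $y$ from $x$ and could continue. Hence $X=A$, and $z$ is an expert.

Nobody else has made a call since $z$ began, so $z$ can tell exactly who is not yet an expert. There are at most $n-2$ such agents, and $z$ calls each of them. ∎

### 5.2 Under Fully Distributed Conditions

The authors of [8] ask what can still be achieved when agents know only their neighbors and their own calls. We show that Theorem 22 then fails.

**Definition 23 (Fully Distributed Protocol).** The *history* of $a$ consists of $N_a$ and the list of calls in which $a$ took part, each with the numbers and secrets that its partner had just before. It has no blank entries. A protocol on $A$ is *fully distributed* if the calls permitted to an agent depend only on its history, by a rule that is the same for all graphs.

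**Theorem 24.** *For eight agents, no symmetric fully distributed protocol is strongly successful and free of redundant calls on all weakly connected graphs.*

*Proof.* Suppose that $P$ is such a protocol. Consider first two auxiliary graphs. One is the complete graph. The other is a ring of four pairs, in which every agent has the numbers of its own pair and of the next pair. In these graphs every agent has $m=8$ or $m=4$ numbers, respectively.

Some first call must be permitted in each. By symmetry, an agent with $m$ numbers who has not been in a call may call any of its out-neighbors.

Let four disjoint pairs make such calls, using the given pairs in the ring. Some further call must be permitted, and it cannot be within a pair. By symmetry we obtain the following, for each $m$. When two agents with the same $m$ numbers have had their first call together, one of them may call any of the other $m-2$. This is always the former caller, or always the former callee.

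Now let $U=\{0,1,2,3\}$ and $V=\{4,5,6,7\}$. Consider the graph with $N_a=U$ for $a\in U$ and $N_a=A$ for $a\in V$. By the above, $P$ permits one of
$$01;23;03;21\qquad\text{or}\qquad01;23;12;30,$$
followed by one of
$$45;67;47;65\qquad\text{or}\qquad45;67;56;74.$$
Call the resulting sequence $\sigma$. After it, the agents in $U$ know exactly $U$, and those in $V$ know exactly $V$. Permutations of $U$ leave the histories in $V$ unchanged. The permutation $J=(4\,6)(5\,7)$ maps the history of each $c\in V$ to that of $J(c)$.

A call within $U$ or within $V$ would be redundant. So no agent of $U$ may call, and some $c\in V$ may call into $U$. By symmetry, both $c$ and $c'=J(c)$ may call every member of $U$.

Every call after $\sigma$ joins two different sets among $U$, $V$ and $A$, so it leaves both participants experts. A non-expert therefore still has the history it had after $\sigma$. In particular, non-experts in $U$ never call, and a non-expert who may call $2$ may also call $0$.

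We can thus extend $\sigma;c0;c'1$ to an execution in which no non-expert calls $2$ after $\sigma$. This execution is successful. So the first call after $\sigma$ that involves $2$ is a call $p2$ by an expert $p$.

Divide the calls after $\sigma$ into families. A call between two non-experts starts a new family. A call between an expert and a non-expert belongs to the family in which the expert became an expert. Two experts never talk, so different families involve disjoint sets of agents.

The calls $c0$ and $c'1$ start different families. So one of them, with caller $c^*$, is not in the family of $p2$. Now run $\sigma;c^*2$, followed by the calls of the family of $p2$, in their original order, up to and including $p2$. Each caller of that family has the same history as before, so all these calls are permitted. But $p2$ is now a call between two experts, a contradiction. ∎

## 6 Conclusions, Comparison, and Further Research

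**Conclusions.** Given a clock and common knowledge of a weakly connected graph, symmetric agents can always finish gossiping in nearly linearly many calls. They need only $(2+o(1))n$ calls unless every orbit has nearly linear size. On some graphs with orbits of linear size, every protocol loses a constant fraction compared with a scheduler. Redundant calls can always be avoided in this model, but not under fully distributed conditions.

**Comparison.** The model comes from [8]. So does the idea of combining automorphisms with indistinguishability to defeat a gossip protocol, and such arguments go back to Angluin [3] for anonymous networks. The impossibility theorem of [8] concerns the success of strengthenings of $\mathit{LNS}$. Theorem 17 concerns the length of all symmetric epistemic protocols. Our protocols are not strengthenings of $\mathit{LNS}$, so they are consistent with [8]. The protocols shown in [6] to be strongly successful on all weakly connected graphs need no clock, but have executions of quadratic length.

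Apt and Wojtczak [4] study the gap between centralized and distributed gossip in a static model without a clock, where protocols need not be symmetric. They note that $2n-3$ calls can be achieved, show that four agents need five calls, and ask for a proof that $2n-4$ is never achievable. The gap in Theorem 17 is linear, but it concerns a different model and does not settle their question.

Dynamic gossip is close to resource discovery [9]. Abraham and Dolev [1] solve that problem asynchronously with $O(n\,\alpha(n,n))$ messages when $n$ is known, where $\alpha$ is the inverse Ackermann function. Their agents can compare identifiers and choose what their messages contain, and ours can do neither. The capture rule and Lemma 13 are adapted from Afek and Gafni [2]. Conveying a bit by the absence of a message is a standard device in synchronous systems. The additional work in Section 3 is to explore a directed network so that the costs of competition are paid per root, while almost every other secret is gathered with a single call.

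**Further Research.** We do not know whether $O(n)$ calls suffice on all weakly connected graphs. By Theorem 22 they do on graphs with $O(n)$ edges. We also do not know whether the square-root term in Theorem 6 is needed on graphs with long directed paths, or whether one protocol can be both nearly linear and free of redundant calls on all weakly connected graphs.

Theorem 24 removes the clock and the knowledge of the graph together, and it is open whether either one alone suffices. Finally, our protocols are semantic. It would be useful to have short descriptions of them in the language of protocol-dependent knowledge.
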